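# Existence and nonexistence of weakly upper semicontinuous strongly copositive mappings on cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which closed convex cones in a Banach space carry a strongly copositive mapping that has nonempty weak\* compact values and is upper semicontinuous from the weak to the weak\* topology (not merely sequentially). We prove that the largest subspace of such a cone is complemented and isomorphic to a Hilbert space. This condition is also sufficient when the polar cone has nonempty interior in the annihilator of that subspace. In particular, a whole Banach space carries such a mapping if and only if it is isomorphic to a Hilbert space. A second necessary condition, valid for all cones, shows that the positive cones of infinite dimensional $L^p$ and Sobolev spaces, $1<p<\infty$, qualify exactly when $p=2$. On the other hand, we construct a cone that carries a nonlinear mapping of this kind but no linear one. We also show that weak-to-weak\* upper semicontinuity of the duality mapping on the whole space forces the parallelogram law on a subspace of finite codimension.

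2020 *Mathematics Subject Classification.* Primary 47H04; Secondary 46B20, 46C15, 90C33.

*Keywords.* Complementarity problem, Strong copositivity, Weak topology, Duality mapping.

## 1. Introduction

Let $K$ be a closed convex cone in a real Banach space $X$, with polar $K^*=\{y\in X^*:\langle x,y\rangle\ge0\ \ \forall x\in K\}$. The complementarity problem for $F:K\to2^{X^*}$ asks for $x$ and $y$ such that
$$x\in K,\qquad y\in F(x)\cap K^*,\qquad \langle x,y\rangle=0. \tag{1}$$
Strong copositivity has been a standard hypothesis for (1) since Karamardian [9]. Saigal [15] treated multivalued mappings in $\mathbb R^n$, and Sahu et al. [14] treated them in infinite dimensions. Recently Kumar, Sahu and Pani [10, Theorem 4.1] stated an existence theorem in reflexive spaces for strongly copositive mappings that are upper semicontinuous for the weak topologies. For a merely copositive $F$ they apply it to $F+\varepsilon J$, where $J$ is the duality mapping.

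These hypotheses impose weak semicontinuity on the entire unbounded cone, together with quadratic growth of $\langle x,F(x)\rangle$. In a Hilbert space the identity satisfies them. It is natural to ask: *on which other spaces and cones can they be satisfied at all?*

For linear mappings on the whole space the answer is classical, since a coercive operator $X\to X^*$ defines an equivalent Hilbert norm; see Drivaliaris and Yannakakis [5] for extensions. Borchard and Wachsmuth [3] reached the same conclusion from a strongly convex function with Lipschitz derivative. Weak *sequential* continuity gives no such conclusion, as Browder's duality mapping on $\ell^p$ shows [4].

We show that the full weak topology does force Hilbert structure, even for multivalued mappings with no monotonicity, norm continuity or upper growth bound. We answer the question completely for the whole space, for cones whose polar has nonempty relative interior, and for the usual positive cones. For arbitrary cones we obtain necessary conditions and show that linear mappings do not decide the question. The solvability assertions of [10], whose proofs also depend on continuity of the pairing, are neither used nor examined here.

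Section 2 collects definitions and tools. Section 3 shows that a weakly upper semicontinuous mapping is governed near the origin by finitely many linear operators. Section 4 applies this to subspaces of cones and to the duality mapping. Section 5 deals with general cones.

## 2. Preliminaries

Throughout, $X$ and $E$ are real Banach spaces and $B_X$ is the closed unit ball. An *operator* is a bounded linear map, and *Hilbertian* means isomorphic to a Hilbert space. We give $\mathbb R^k$, $k\ge0$, the maximum norm $|\cdot|$.

A *basic neighbourhood* is a set $U=\{x\in X:|Lx|<1\}$, where $L:X\to\mathbb R^k$ is an operator. We write $\operatorname{lin}U=\ker L$, and $\operatorname{lin}K=K\cap(-K)$ for a closed convex cone $K$. We often use the fact that a set on which $L$ is bounded lies within bounded distance of $\ker L$.

**Definition 2.1.** Let $D\subset X$. A mapping $F:D\to2^{E^*}$ is *usco* if its values are nonempty and weak\* compact and it is upper semicontinuous from the relative weak topology to the weak\* topology. It is *minimal* if its graph properly contains the graph of no other usco mapping on $D$.

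**Definition 2.2.** A mapping $F:K\to2^{X^*}$ is

- (i) *strongly copositive* [14] if there are $\alpha>0$ and $z^*\in F(0)$ with $\langle x,y-z^*\rangle\ge\alpha\|x\|^2$ for all $x\in K$ and $y\in F(x)$, and *copositive* if this holds with $\alpha=0$;
- (ii) *coercive* if $\inf_{y\in F(x)}\langle x,y\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ in $K$.

We call $K$ *admissible* if it carries a strongly copositive usco mapping into $X^*$.

Strongly copositive mappings are coercive. The hypotheses of [10, Theorem 4.1] imply that $K$ is admissible.

For an usco mapping $F$ put
$$\rho(x,v)=\max\{|\langle v,y\rangle|:y\in F(x)\}.$$
Each $\rho(x,\cdot)$ is a continuous seminorm on $E$, and each $\rho(\cdot,v)$ is weakly upper semicontinuous. In particular, if $D=X$ and $\rho(\cdot,v)<t$ on a compact set $Z$, then the same inequality holds on $Z+U$ for some basic neighbourhood $U$.

**Lemma 2.3** (see [13]). *Every usco mapping contains a minimal one. If $F$ is minimal and $\rho(x,v)>t$, then $x$ is in the weak closure of the weak interior of $\{\rho(\cdot,v)>t\}$.*

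*Proof.* The first statement follows from Zorn's lemma. Let $O$ be a weakly open neighbourhood of $x$ and let $C=\{y:|\langle v,y\rangle|\le t\}$. If $F(z)$ met $C$ for all $z\in O$, replacing $F$ by $F\cap C$ on $O$ would give a smaller usco mapping. So $F(z)$ misses $C$ for some $z\in O$, and hence for all points weakly near $z$. □

**Lemma 2.4** (Kaplansky, see [6]). *A point in the weak closure of a set $O\subset X$ is in the weak closure of a countable subset of $O$.*

The next lemma is in the spirit of the finite-support methods used for function spaces; see for example [8].

**Lemma 2.5.** *Let $D\subset X$, and let $\sigma(x,\cdot)$, $x\in D$, be continuous seminorms on $E$. Suppose that each $\sigma(\cdot,v)$ is bounded on the intersection of $D$ with some basic neighbourhood. Then there is an integer $m\ge1$ such that every $v\in B_E$ has an operator $L_v:X\to\mathbb R^m$ with $\|L_v\|\le m$ and*
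$$\sigma(x,v)\le m\quad\text{whenever }x\in D,\ |L_vx|<1.$$

*Proof.* Let $E_k$ be the set of $v\in E$ having such an operator with $k$ in place of $m$. These sets cover $E$. They are closed, because if $v_j\to v$ then a pointwise cluster point of the operators for the $v_j$ serves for $v$. By Baire's theorem some $E_k$ contains a ball $u+rB_E$. For $v\in B_E$ use the pair of operators belonging to $u$ and $u+rv$, and take $m\ge\max(2k,2k/r)$. □

**Lemma 2.6.** *Let $T_1,T_2,\dots$ be nonempty balanced subsets of $\mathbb R^m$. Let $\Sigma_q$ be the set of finite sums $\sum_{j>q}t_j$ with $t_j\in T_j$. Then $G=\bigcap_q\overline{\Sigma_q}$ is a subspace, and $\sup_{t\in T_j}\operatorname{dist}(t,G)\to0$.*

*Proof.* An element of $G$ can be approximated using arbitrarily late indices. Hence $\Sigma_q+G\subset\overline{\Sigma_q}$, and so $G+G\subset G$. As $G$ is balanced, it is a subspace.

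If the last assertion fails, balancedness gives $\varepsilon>0$, $j_r\to\infty$ and $t_r\in T_{j_r}$ with $\operatorname{dist}(t_r,G)=\varepsilon$. Let $g_r\in G$ be nearest to $t_r$. A cluster point of $t_r-g_r$ has distance $\varepsilon$ from $G$ and lies in every $\overline{\Sigma_q}$, which is absurd. □

The last tool uses the familiar argument for convexity of joint essential numerical ranges; compare [11].

**Lemma 2.7.** *Let $q=(q_1,\dots,q_n)$ be continuous quadratic forms on a Banach space $H$, with $|q(x)|\ge c\|x\|^2$ for some $c>0$. Then some linear combination $Q$ of the $q_i$ satisfies $Q(x)\ge\|x\|^2$ on a closed subspace of finite codimension.*

*Proof.* We may assume $\dim H=\infty$. For a closed subspace $M$ of finite codimension, let $\Gamma_M$ be the closure of the image under $q$ of its unit sphere. These compact sets are directed downwards, so $\Gamma=\bigcap_M\Gamma_M$ is nonempty.

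Suppose that $0=\sum_j\lambda_j\gamma_j$ is a convex combination of points of $\Gamma$, with $\lambda_1>0$. Choose successively unit vectors $x_j$ with $|q(x_j)-\gamma_j|<c\lambda_1$. For $j>1$, take $x_j$ in the kernel of a fixed functional norming $x_1$, and orthogonal to its predecessors for the symmetric bilinear forms of all the $q_i$. Then $x=\sum_j\sqrt{\lambda_j}\,x_j$ satisfies $\|x\|^2\ge\lambda_1$ and $|q(x)|<c\lambda_1$, a contradiction.

Thus some linear functional exceeds $1$ on $\Gamma$. By compactness it does so on some $\Gamma_M$. □

## 3. Linear Bounds for Weakly Upper Semicontinuous Mappings

We first show that boundedness of $\rho(\cdot,v)$ passes to convex hulls, provided it is known on a fixed compact family of translates.

**Lemma 3.1.** *Let $F:X\to2^{E^*}$ be a minimal usco mapping and let $U$ be a basic neighbourhood. There are a basic neighbourhood $V$ and a norm compact set $Z\ni0$, with $Z+V\subset U$, having the following property. If $v\in E$, $S\subset V$ is balanced, and $\rho(\cdot,v)$ is bounded on $Z+S$, then $\rho(\cdot,v)$ is bounded on $\operatorname{conv}S$.*

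*Proof.* Suppose not. We use a gliding hump construction, starting from $V_1=\frac12U$, $Z_1=\{0\}$ and $u_0=0$. At stage $k$ we have a basic neighbourhood $V_k$, a compact set $Z_k\ni0$ with $Z_k+V_k\subset U$, and a vector $u_{k-1}$ with
$$c_k:=\sup_{x\in V_k}\rho(x,u_{k-1})<\infty .$$

The property fails for $(V_k,Z_k)$. After scaling the offending vector, we obtain $v_k\in E$, a balanced set $S_k\subset V_k$ and $x_k\in\operatorname{conv}S_k$ such that
$$\|v_k\|\le2^{-k},\qquad \rho(\cdot,v_k)<2^{-k}\text{ on }Z_k+S_k,\qquad \rho(x_k,v_k)>c_k+k.$$
We may take $S_k$ to be a finite union of segments $[-s,s]$, so that it is compact.

Let $O_k$ be the weak interior of $V_k\cap\{\rho(\cdot,v_k)>c_k+k\}$. By Lemmas 2.3 and 2.4, $x_k$ is in the weak closure of a set $\{x_{k,i}:i\ge1\}\subset O_k$. Put $u_k=u_{k-1}+v_k$ and
$$Z_{k+1}=(Z_k+S_k)\cup\{x_k\}\cup\{x_{h,i}:h,i\le k\}.$$
Choose a basic neighbourhood $V_{k+1}\subset\frac12V_k$ such that, for all $t\in2V_{k+1}$,

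- (a) $\rho(z+t,v_k)<2^{-k}$ for $z\in Z_k+S_k$;
- (b) $x_{h,i}+t\in O_h$ and $\rho(x_{h,i}+t,u_k-v_h)<\rho(x_{h,i},u_k-v_h)+1$ for $h,i\le k$;
- (c) $\rho(t,u_k)<\rho(0,u_k)+1$.

Then $c_{k+1}<\infty$ and $Z_{k+1}+V_{k+1}\subset V_1+\dots+V_{k+1}\subset U$, so the construction continues.

Let $v=\sum_kv_k$. Choose an operator $L:X\to\mathbb R^m$ such that $\rho(\cdot,v)$ is bounded on $\{|Lx|<1\}$. Apply Lemma 2.6 to $T_j=L(S_j)$. For all large $k$ we have $\operatorname{dist}(Lx_k,G)<1$. Fix such a $k$.

Since $x_k\in V_k$ and $x_k\in Z_j$ for $j>k$, we have $\rho(x_k,v-v_k)<c_k+1$. Both strict inequalities persist weakly near $x_k$, so they hold at some $x_{k,i}$. Choose $q\ge\max(k,i)$ with
$$\rho(x_{k,i},u_q-v_k)<c_k+1 .$$
As $G\subset\overline{\Sigma_q}$, there are $s_j\in S_j$ for $j>q$, almost all zero, such that $x=x_{k,i}+\sum_{j>q}s_j$ satisfies $|Lx|<1$.

For $l\ge q$ we have $\sum_{j>l}s_j\in2V_{l+1}$. Condition (b) at stage $q$ therefore gives
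$$\rho(x,v_k)>c_k+k,\qquad\rho(x,u_q-v_k)<c_k+2.$$
For $j>q$ we have $x_{k,i}+s_{q+1}+\dots+s_{j-1}\in Z_j$, so (a) gives $\rho(x,v_j)<2^{-j}$. Hence $\rho(x,v)>k-3$. Since $k$ is arbitrarily large, this contradicts the choice of $L$. □

**Theorem 3.2.** *Let $F:X\to2^{E^*}$ be a minimal usco mapping. There are a basic neighbourhood $V_*$, operators $A_1,\dots,A_n:X\to E^*$ and a constant $C$ such that*
$$F(x)\subset\Big\{\sum_{i=1}^nc_iA_ix:\sum_{i=1}^n|c_i|\le1\Big\}+CB_{E^*}\qquad(x\in V_*). \tag{2}$$

*Proof.* **Step 1: a rank function.** For a basic neighbourhood $U$, let $d(U,v)$ be the least $k$ for which some operator $L:X\to\mathbb R^k$ makes $\rho(\cdot,v)$ bounded on $U\cap\{|Lx|\le R\}$ for every $R$. Put $d(U,v)=\infty$ if there is no such $k$. This number is monotone in $U$ and unchanged when $v$ is multiplied by a nonzero scalar.

Given $U$, take $V,Z$ from Lemma 3.1 and put $H=\operatorname{lin}V$ and $V'=\frac12V$. Call a closed subspace $N\subset H$ of finite codimension *$v$-null* if $\rho(\cdot,v)$ is bounded on $Z+N$.

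Let $N_1,N_2$ be $v$-null and let $N=N_1+N_2$. Each set $V'\cap(N+RB_X)$ lies in $N+Q$ for some bounded, balanced, finite dimensional set $Q\subset V'$. Lemma 3.1 applies to $S=N_1\cup N_2\cup2Q$, whose convex hull contains $N+Q$. So $\rho(\cdot,v)$ is bounded on $V'\cap(N+RB_X)$ for every $R$. Consequently, for any basic neighbourhood $V_1\subset V'$ with $M=\operatorname{lin}V_1$,
$$d(V_1,v)\le\dim\big(M/(M\cap(N_1+N_2))\big). \tag{3}$$
Indeed, it suffices to choose $L$ with $M\cap\ker L=M\cap N$.

Apply Lemma 2.5 to $\sigma(x,v)=\sup_{z\in Z}\rho(z+x,v)$. Every $v$ then has a $v$-null subspace of codimension at most $m$ in $H$. By (3), $d(V',v)\le m$ for all $v$.

There is therefore a least integer $n\ge0$ such that, for some $U$, the set
$$E_0=\{v\in E:d(U,v)\le n\}$$
is comeagre. Fix this $U$ and the associated $V,Z,H,V'$. By minimality of $n$, the set $\{v:d(V_1,v)\ge n\}$ is nonmeagre for every basic neighbourhood $V_1$. By scaling, it is nonmeagre in every ball about $0$.

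**Step 2: regular vectors.** Call $v$ *regular* if $v\in E_0$ and $d(V',v)=n$. For such a $v$, let $L$ witness $d(U,v)\le n$ and put $N(v)=H\cap\ker L$. This subspace is $v$-null because $Z+H\subset U$. By (3), it has codimension exactly $n$ in $H$ and contains every $v$-null subspace. Let $W(v)\subset H^*$ be its annihilator, of dimension $n$. Since $N(u)\cap N(w)$ is $(u\pm w)$-null,
$$W(u\pm w)\subset W(u)+W(w)\quad\text{whenever all three vectors are regular.} \tag{4}$$

Regular vectors are plentiful in the following sense.

(G) *Let $T\subset E$ be finite, let $W_1\subset H^*$ be finite dimensional, and let $\delta>0$. For a nonmeagre set of $w$ with $\|w\|<\delta$, every $t+w$ with $t\in T$ is regular and satisfies $W(t+w)\cap W_1=\{0\}$.*

To prove this, choose a basic neighbourhood $V_1\subset V'$ on which all $\rho(\cdot,t)$, $t\in T$, are bounded, and such that $W_1$ vanishes on $\operatorname{lin}V_1$. Take $w$ with $\|w\|<\delta$, $d(V_1,w)\ge n$ and $T+w\subset E_0$. Then $d(V_1,t+w)=d(V_1,w)\ge n$, so $t+w$ is regular. By (3), restriction to $\operatorname{lin}V_1$ is injective on $W(t+w)$. This gives (G).

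**Step 3: an additive map.** Fix a regular $v_0$ and a basis $\xi=(\xi_1,\dots,\xi_n)$ of $W_0=W(v_0)$. By (G), the set
$$\Omega=\{u:u\text{ and }v_0+u\text{ are regular},\ W(u)\cap W_0=\{0\}\}$$
is nonmeagre, and $\Omega-\Omega=E$.

For $u\in\Omega$, (4) shows that any two of $W_0$, $W(u)$, $W(v_0+u)$ are complementary in $W_0\oplus W(u)$. Hence there is a unique $a_i(u)\in W(u)$ such that
$$\xi_i+a_i(u)\in W(v_0+u).$$
The $a_i(u)$ form a basis of $W(u)$, and the $\xi_i+a_i(u)$ form a basis of $W(v_0+u)$. Regard $a(u)=(a_1(u),\dots,a_n(u))$ as an operator $H\to\mathbb R^n$.

Suppose that $u,w,u+w\in\Omega$ and that the sum $W_0+W(u)+W(w)$ is direct. By (4), $a_i(u+w)=\eta+\eta'$ with $\eta\in W(u)$ and $\eta'\in W(w)$, and
$$\xi_i+\eta+\eta'\in W(v_0+u)+W(w).$$
Directness gives $\xi_i+\eta\in W(v_0+u)$, so $\eta=a_i(u)$. By symmetry $\eta'=a_i(w)$. Thus
$$a(u+w)=a(u)+a(w). \tag{5}$$

Now let $\sum u_i=\sum u_j'$ be two finite sums of elements of $\Omega$. Apply (G) with $W_1=W_0+\sum W(u_i)+\sum W(u'_j)$, and with $T$ consisting of all partial sums, including $0$, and their translates by $v_0$. For the resulting $w$, we may use (5) to add one summand at a time:
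$$a(w)+\sum a(u_i)=a\Big(w+\sum u_i\Big)=a(w)+\sum a(u_j').$$
Therefore $a$ extends to an additive map on $E$.

**Step 4: continuity and the estimate.** Let $P:X\to H$ be a bounded projection. For $k\ge1$, let $D_k$ consist of the pairs $(u,L)$, with $u\in E$ and $L:X\to\mathbb R^n$ of norm at most $k$, such that for all $x\in V$ and $z\in Z$,
$$|Lx|<1\Rightarrow\rho(z+x,u)\le k,\qquad|\xi Px+Lx|<1\Rightarrow\rho(z+x,v_0+u)\le k.$$
This set is closed under norm convergence of $u$ and pointwise convergence of $L$.

Each $u\in\Omega$ satisfies $(u,a(u)P)\in D_k$ for some $k$. Indeed, $V\cap\{|a(u)Px|<1\}$ lies within bounded distance of $N(u)$, while $Z+V\subset U$ and $u\in E_0$. The same reasoning applies to $v_0+u$. Since $\Omega$ is nonmeagre, for some $k$ the set
$$\{u\in\Omega:(u,a(u)P)\in D_k\}$$
is dense in an open ball $B$, with centre $u_*$ and radius $2r$, say.

By pointwise compactness, each $u\in B$ has some $L$ with $(u,L)\in D_k$. Suppose also that $u\in\Omega$. Then $H\cap\ker L$ is $u$-null, so the $n$ components of $L|_H$ span $W(u)$. Likewise those of $\xi+L|_H$ span $W(v_0+u)$. The uniqueness in Step 3 gives $L|_H=a(u)$. Hence $\|a(u)\|\le k$ on $\Omega\cap B$.

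If $\|v\|<r$, (G) supplies $w$ such that $u_*+w$ and $u_*+v+w$ lie in $\Omega\cap B$. So $\|a(v)\|\le2k$, and the additive map $a$ is bounded and linear. Closedness now gives $(u,a(u)P)\in D_k$ for every $u\in B$.

Put $V_*=V\cap\{|a(u_*)Px|<\frac12\}$. If $x\in V_*$, $\|v\|<r$ and $|a(v)Px|<\frac12$, then
$$\rho(x,v)\le\rho(x,u_*)+\rho(x,u_*+v)\le2k.$$
Define $A_i$ by $\langle v,A_ix\rangle=4k\,a_i(v)(Px)$ and let $C=2k/r$. By homogeneity in $v$,
$$\rho(x,v)\le C\|v\|+\max_i|\langle v,A_ix\rangle|\qquad(x\in V_*,\ v\in E).$$
The right side is the support function of the weak\* compact convex set in (2), so (2) follows by separation. □

**Remark 3.3.** Families of subspaces satisfying (4) occur over finite fields in Milićević's work on transverse sets [12], and Step 3 is an analogue of his passage from such a family to a bilinear map. Here Lemma 3.1 produces the family, and Step 4 shows that the resulting map is continuous.

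## 4. Subspaces of Admissible Cones and the Duality Mapping

**Theorem 4.1.** *If a closed convex cone $K\subset X$ carries a coercive usco mapping $F:K\to2^{X^*}$, then $\operatorname{lin}K$ is Hilbertian and complemented in $X$.*

*Proof.* Apply Theorem 3.2, with $E=X$, to a minimal usco mapping contained in $F|_{\operatorname{lin}K}$. Let $H=\operatorname{lin}V_*$, a closed subspace of finite codimension in $\operatorname{lin}K$. By coercivity and (2), there is $R>0$ such that
$$(C+1)R\le CR+\max_i|\langle x,A_ix\rangle|\qquad(x\in H,\ \|x\|=R).$$
Thus $\max_i|\langle x,A_ix\rangle|\ge\|x\|^2/R$ on $H$. Lemma 2.7 gives a combination $A$ of the $A_i$, and a closed subspace $M\subset H$ of finite codimension, with $\langle x,Ax\rangle\ge\|x\|^2$ on $M$. So $M$ is Hilbertian.

By the Lax–Milgram theorem, the conditions
$$Px\in M,\qquad\langle Px,Ah\rangle=\langle x,Ah\rangle\quad(h\in M) \tag{6}$$
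define a bounded projection of $X$ onto $M$. Adding a finite dimensional subspace to $M$ preserves both properties. □

**Theorem 4.2.** *Let $K\subset X$ be a closed convex cone such that $K^*$ has nonempty norm interior in $(\operatorname{lin}K)^\perp$. The following are equivalent:*

- *(i) $K$ carries a strongly copositive linear operator $X\to X^*$;*
- *(ii) $K$ is admissible;*
- *(iii) $K$ carries a coercive usco mapping;*
- *(iv) $\operatorname{lin}K$ is Hilbertian and complemented in $X$.*

*Proof.* The implications (i)⇒(ii)⇒(iii) are immediate, and (iii)⇒(iv) is Theorem 4.1.

Assume (iv). Let $P$ be a projection onto $\operatorname{lin}K$, and let $(\cdot\,|\,\cdot)$ be an equivalent inner product there. For $f$ in the stated interior of $K^*$, there is $\delta>0$ with $f(x)\ge\delta\operatorname{dist}(x,\operatorname{lin}K)$ on $K$. Hence
$$\|x\|\le\|Px\|+\delta^{-1}\|I-P\|f(x)\qquad(x\in K).$$
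The operator given by $\langle w,Ax\rangle=(Px\,|\,Pw)+f(x)f(w)$ is therefore strongly copositive. □

**Corollary 4.3.** *Let $K=X$, or more generally $K=\{x:f_1(x)\ge0,\dots,f_k(x)\ge0\}$ with $f_i\in X^*$. Then $K$ is admissible if and only if it carries a coercive usco mapping, and this holds if and only if $X$ is Hilbertian.*

*Proof.* Here $\operatorname{lin}K$ has finite codimension, and its annihilator is spanned by the $f_i\in K^*$. So Theorem 4.2 applies. □

For the duality mapping $J(x)=\{y:\langle x,y\rangle=\|x\|^2=\|y\|^2\}$ the conclusion becomes isometric.

**Theorem 4.4.** *Suppose that $J$ is upper semicontinuous on $X$ from the weak to the weak\* topology. Then $X$ has a closed subspace of finite codimension that is isometric to a Hilbert space and is the range of a contractive projection.*

*Proof.* We may assume $\dim X=\infty$. By Corollary 4.3, $X$ is reflexive. Apply Theorem 3.2 to a minimal usco mapping contained in $J$. Choose a closed subspace $H\subset\operatorname{lin}V_*$ of finite codimension that minimizes the dimension of $\mathcal A=\operatorname{span}\{A_i|_H\}$. Then no nonzero member of $\mathcal A$ has finite rank.

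Let $\mathcal C=\{\sum c_iA_i|_H:\sum|c_i|\le1\}$, and put
$$\Gamma(x)=\{A\in\mathcal C:Ax\in J(x)\}\qquad(x\in H).$$
Applying (2) to $tx$, dividing by $t$ and letting $t\to\infty$ shows that $\Gamma(x)\ne\emptyset$. Also $\Gamma(tx)=\Gamma(x)$ for $t>0$. The graph of $\Gamma$ is closed for the weak topology on $H$, because $J$ is usco and $\mathcal A$ is finite dimensional.

We claim that every closed subspace $M\subset H$ of finite codimension contains a point $y_M$ at which $\Gamma$ is a singleton $\{A_M\}$. By restriction, regard $\mathcal A$ as a space of operators $M\to M^*$. Its nonzero members still have infinite rank. Choose $y\in M$ maximizing $\dim\mathcal Ay$. If $Ay=0$, then $Ax\in\mathcal Ay$ for all $x\in M$, since otherwise $\dim\mathcal A(y+tx)>\dim\mathcal Ay$ for small $t\ne0$. Such an $A$ has finite rank and must vanish. (This is a case of Amitsur's lemma [1].)

Thus $A\mapsto Ay|_M$ is injective for all $y$ in a nonempty norm open subset of $M$. As $M$ is reflexive, this subset contains a smooth point $y_M$ of the norm of $M$ [13]. All members of $J(y_M)$ agree on $M$, which proves the claim.

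Let $A$ be a cluster point of the net $(A_M)$, ordered by reverse inclusion. Suppose that $A\notin\Gamma(x)$ for some $x\in H$. Since the graph is closed, there are $M$ and $\delta>0$ with
$$\|A_M-A\|<\delta,\qquad\operatorname{dist}(A,\Gamma(x+y))\ge2\delta\quad(y\in M).$$
But $\Gamma(x+ty_M)=\Gamma(y_M+x/t)$, and these sets converge to $\{A_M\}$ as $t\to\infty$. This is a contradiction.

Hence $Ax\in J(x)$ on $H$, so $\|x\|^2=\langle x,Ax\rangle$ is a quadratic form there. The projection (6), with $M=H$, satisfies $\|Px\|^2=\langle x,APx\rangle\le\|x\|\|Px\|$. □

**Remark 4.5.** The finite codimension cannot be removed: $J$ is usco on the $\ell^2$-sum of a Hilbert space and any finite dimensional space. Nor do sequences suffice. On the non-Hilbertian space $(\bigoplus_n\ell^4_n)_{\ell^2}$, the mapping $J$ acts blockwise and is weakly sequentially continuous.

## 5. Strongly Copositive Mappings on General Cones

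Theorem 4.1 gives no information on pointed cones. For these we use spreading models. A normalized weakly null sequence $(x_k)$ *generates a spreading model* if
$$\|a\|_*=\lim_{k_1<\dots<k_n,\ k_1\to\infty}\Big\|\sum_{i=1}^na_ix_{k_i}\Big\|$$
exists for every finite real sequence $a$. By the Brunel–Sucheston theorem, every normalized weakly null sequence has a subsequence with this property, and changing the signs of entries multiplies $\|a\|_*$ by at most $2$; see [2].

**Theorem 5.1.** *Let $K$ be an admissible cone. There is a constant $C$ such that*

- *(i) $\sum_i\|x_i\|^2\le C\max_\pm\|\sum_i\pm x_i\|^2$ for every finite family in $K$;*
- *(ii) every spreading model generated by a normalized weakly null sequence in $K$ satisfies $C^{-1}\|a\|_2\le\|a\|_*\le C\|a\|_2$.*

*Proof.* After translating and scaling the values of $F$, we may assume that $\langle x,y\rangle\ge\|x\|^2$ for $y\in F(x)$. Take $m$ and $L_v$ from Lemma 2.5, with $D=K$ and $\sigma=\rho$.

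(i) Assume that the $x_i$ are nonzero and that the maximum equals $1$. Let $t_i=2m/\|x_i\|^2$ and $y_i\in F(t_ix_i)$, so that $\langle x_i,y_i\rangle\ge2m$.

Consider $v=\sum_j\pm x_j\in B_X$. For each $i$, at least half of the sign choices give $|\langle v,y_i\rangle|\ge2m$. So for some choice, the set $I$ of such indices satisfies $\sum_I\|x_i\|^2\ge\frac12\sum_i\|x_i\|^2$. For $i\in I$ we must have $|L_v(t_ix_i)|\ge1$. Each of the $m$ components $\ell$ of $L_v$ satisfies $\sum_i|\ell(x_i)|\le m$. Therefore
$$\sum_i\|x_i\|^2\le4m\sum_i|L_vx_i|\le4m^3 .$$

(ii) Let $(x_k)\subset K$ generate the spreading model. Part (i) gives $\|a\|_2^2\le16m^3\|a\|_*^2$.

For the upper bound, put $D=m+1$. We first show that the concatenation $b$ of finite nonnegative sequences $b^1,\dots,b^N$ satisfies
$$\|b\|_*\le D\sqrt N\max_j\|b^j\|_*. \tag{7}$$
It suffices to show that $\|b\|_*\le D\sqrt N$ when all $\|b^j\|_*<1$.

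The vectors $w^j_k=\sum_ib^j_ix_{k+i}\in K$ tend weakly to $0$ as $k\to\infty$, and eventually lie in $B_X$. Along a free ultrafilter, the operators $L_{w^j_k}$ converge pointwise to an operator. Write $w_j=w^j_{k_j}$ and take the iterated ultrafilter limit $\lim_{k_1}\cdots\lim_{k_N}$. In this limit $L_{w_j}w_l\to0$ for $j\ne l$, and $\|\sum_jw_j\|\to\|b\|_*$.

We can therefore choose the indices so that $\sum_{l\ne j}|L_{w_j}w_l|\le1$ for all $j$, with $\|\sum_jw_j\|$ as close to $\|b\|_*$ as desired. The point $x=\sum_jw_j/(m+2)\in K$ satisfies $|L_{w_j}x|<1$ for every $j$. For $y\in F(x)$ this gives
$$\|x\|^2\le\langle x,y\rangle\le\frac{Nm}{m+2}.$$
Hence $\|\sum_jw_j\|^2\le Nm(m+2)\le D^2N$, which proves (7). In particular, a sequence of $r$ ones has norm at most $D\sqrt r$.

Now let $a_1,\dots,a_n>0$ with $\|a\|_2=1$, and form $b$ by repeating each entry $r$ times. Then $b$ is a sum of $r$ disjointly supported copies of $a$, so (i) yields
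$$r\|a\|_*^2\le16m^3\|b\|_*^2 .$$
Cut the $i$th constant run of $b$ into at most $ra_i^2+1$ pieces of length at most $\lceil a_i^{-2}\rceil\le2a_i^{-2}$. Each piece has norm at most $\sqrt2D$. By (7), $\|b\|_*^2\le2D^4(r+n)$. Letting $r\to\infty$ gives $\|a\|_*^2\le32m^3D^4$. Arbitrary signs cost a further factor of at most $2$ in the norm. □

**Corollary 5.2.**

- *(i) Let $1<p<\infty$. Let $X$ be an infinite dimensional space $L^p(\mu)$, or a Sobolev space $W^{k,p}(O)$ or $W_0^{k,p}(O)$, where $k\in\mathbb N$ and $O\subset\mathbb R^N$ is nonempty and open. The cone of nonnegative functions is admissible if and only if $p=2$.*
- *(ii) The positive cone of a normalized symmetric basis of an infinite dimensional reflexive space is admissible if and only if the basis is equivalent to the unit vector basis of $\ell^2$.*

*Proof.* Every closed convex cone in a Hilbertian space is admissible. In (i), normalized nonnegative functions with disjoint supports are weakly null and generate the spreading model $\ell^p$. In (ii), the basis is weakly null, and the spreading models of its subsequences are equivalent to it. Apply Theorem 5.1. □

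**Remark 5.3.** On the cones excluded by Corollaries 4.3 and 5.2, no mapping satisfies the hypotheses of [10, Theorem 4.1]. Moreover, if $F$ is copositive and usco on such a cone, then $F+\varepsilon J$ is strongly copositive and so cannot be usco. The semicontinuity of $F+\varepsilon J$ asserted in the proof of [10, Theorem 4.2] therefore fails there for every such $F$ and every $\varepsilon>0$.

In Theorem 4.2 and Corollary 5.2, every admissible cone carries a strongly copositive linear operator. This is not true in general.

**Theorem 5.4.** *There are a separable reflexive smooth space $X$ and a pointed closed convex cone $K$, with $K-K$ dense in $X$, such that*

- *(i) $J$ is weak-to-weak continuous on $K$, so that $K$ is admissible;*
- *(ii) no operator $A:X\to X^*$ is strongly copositive on $K$.*

*Proof.* Let $p_n=2+1/n$ and choose $N_n$ with $N_n^{1-2/p_n}\ge n$. Let $Y_n$ be $\mathbb R^{N_n}$ with the $\ell^{p_n}$ norm, and let $J_n$ be its duality mapping. Put
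$$X=\Big(\bigoplus_n(\mathbb R\oplus_2Y_n)\Big)_{\ell^2},\qquad K=\{(t_n,y_n)_n\in X:\|y_n\|\le nt_n\ \ \forall n\}.$$
These have the stated general properties, and $J(t_n,y_n)_n=(t_n,J_ny_n)_n$.

(i) For $r>0$ and $0<s\le1$ we have $s(1-s^r)\le rs\log(1/s)\le r/2$. Hence
$$ab\,|a^r-b^r|\le\tfrac r2\,(a^{2+r}+b^{2+r})\qquad(a,b\ge0).$$
Take $r=1/n$ and sum over the coordinates of two unit vectors of $Y_n$. By homogeneity,
$$|\langle w,J_ny\rangle-\langle y,J_nw\rangle|\le\tfrac1n\|w\|\|y\|\qquad(w,y\in Y_n). \tag{8}$$

Fix $v=(s_n,w_n)_n\in X$. For $x=(t_n,y_n)_n\in K$ we have
$$\langle v,Jx\rangle=\langle x,Jv\rangle+\sum_nr_n(x),\qquad r_n(x)=\langle w_n,J_ny_n\rangle-\langle y_n,J_nw_n\rangle .$$
Each $r_n$ is weakly continuous because $Y_n$ is finite dimensional. By (8),
$$\sum_{n>q}|r_n(x)|\le g_q(x):=\sum_{n>q}\|w_n\|t_n .$$
The $g_q$ are continuous linear functionals tending pointwise to $0$. Given $x_0\in K$ and $\varepsilon>0$, choose $q$ with $g_q(x_0)<\varepsilon$. The tail is then smaller than $\varepsilon$ on a weak neighbourhood of $x_0$ in $K$. So $\langle v,J\,\cdot\rangle$ is weakly continuous on $K$.

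(ii) Suppose that $Q(x)=\langle x,Ax\rangle\ge\alpha\|x\|^2$ on $K$, with $\alpha>0$. In the $n$th summand let $e_0=(1,0)$, and let $e_1,\dots,e_{N_n}$ be the unit vectors of $Y_n$. Both points $e_0/n\pm e_i$ lie in $K$. Averaging gives $Q(e_i)\ge\alpha-\|A\|/n^2\ge\alpha/2$ for large $n$. Averaging $Q(\sum_i\pm e_i)$ over all signs then gives
$$\tfrac\alpha2N_n\le\|A\|N_n^{2/p_n},$$
which is impossible for large $n$. □

**Remark 5.5.** The construction was suggested by the fact that $\ell^p$ tends to $\ell^2$ in the Kadets distance as $p\to2$; see Kalton and Ostrovskii [7]. The cone lets the nonlinear error in (8) be bounded by a linear functional. By Corollary 4.3, the same mapping $J$ is not weak-to-weak continuous on all of $X$.

## Conclusion

Weak upper semicontinuity and strong copositivity together restrict the underlying cone: its largest subspace must be a complemented Hilbertian space, and its weakly null spreading models must be uniformly equivalent to $\ell^2$. These conditions decide admissibility for the cones in Theorem 4.2 and Corollary 5.2. We have not characterized admissibility for every closed convex cone. Theorem 5.4 shows that such a characterization must allow cones with no strongly copositive linear operator.
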